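# Alignment vs Sample Size: The Exact Price of Clean Joint-Embedding from Corrupted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Two views of a corrupted sample share its corruption, so joint-embedding methods are rewarded for encoding it. For linear models, Van Assel et al. showed that augmentations must then be aligned with the noise beyond a threshold, and that more data cannot lower this threshold. We show that a different loss removes the threshold, and we determine the statistical cost. Suppose that the augmentation injects $\alpha^2$ times the corruption already present in the data. For every $\alpha>0$, a signed combination of ordinary invariance losses, with closed-form weights, recovers the clean-data objective to any accuracy. This holds for arbitrary nonlinear encoders, for signals intertwined with the noise, and for a class of corruptions that includes Gaussian noise, heavy-tailed noise, masking and nonlinearly rendered nuisance factors. Over this class, the minimax sample size for excess loss $\varepsilon$ is
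$$\varepsilon^{-(2+o(1))/\min\{1,\alpha^2\}},$$
whatever the dimension and the noise magnitude. For Gaussian noise alone, we prove that the rate changes at $\alpha=1$ and that no dimension-free guarantee exists at $\alpha=0$. For corruptions that can only be reapplied as a whole, the optimal bias after $m$ repetitions is exactly $2^{-(m+1)}$.

## 1 Introduction

Joint-embedding Self-Supervised Learning (SSL) trains an encoder to agree on two views of a sample. It keeps what the views have in common, and on corrupted data this includes the corruption. Ideally, the two views would be independent corruptions of one clean signal. In microscopy or single-cell sequencing, however, each signal is typically measured only once. We ask how much augmentation and how many samples can substitute for the missing second measurement.

### 1.1 The noise-injection approach

Van Assel, Ibrahim, Biancalani, Regev and Balestriero [1] add a fresh copy of the noise to each view, scaled by an *alignment* parameter $\alpha$. They study linear encoders and Gaussian noise, with signal and noise in orthogonal subspaces. With infinite data, joint-embedding recovers the clean solution exactly when $\alpha$ exceeds a threshold. They leave open the trade-off between augmentation and sample size, and note that their theory excludes signals intertwined with the noise.

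The intertwined case contains a real conflict. Weak injection leaves the views dominated by shared noise, while strong injection erases the signal. Section 5.2 gives an example in which the usual loss fails for every $\alpha$. Recent methods handle corrupted data empirically with the help of a denoiser [2, 3].

### 1.2 The noise-splitting approach

Some noise laws allow one observation to be split into conditionally independent views [4–7]. If $\tilde x=x+\gamma$ with Gaussian $\gamma$, and $\gamma'$ is a fresh copy, then $\tilde x+\alpha\gamma'$ and $\tilde x-\gamma'/\alpha$ are independent given $x$. One of these views always has at least twice the noise variance of the data, so features that do not survive this doubling are lost. Recovering the whole clean distribution is more expensive still: under standard smoothness assumptions, Gaussian density deconvolution converges logarithmically, even in dimension one [8].

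### 1.3 Contributions

We estimate the *loss* of ideal views without producing the views themselves.

1. We give a closed-form signed objective that approximates the clean joint-embedding loss simultaneously for all encoders (Theorem 3.3).

2. We show that every $\alpha>0$ suffices for learning from polynomially many samples (Theorem 4.1), and that the exponent $2/\min\{1,\alpha^2\}$ is optimal over all algorithms (Theorem 4.2). This is our main result.

3. For Gaussian noise, we prove that $\alpha=1$ and $\alpha=0$ are true transitions, and that the exponent must diverge as $\alpha\to0$ (Theorem 4.3).

4. For corruptions without an adjustable strength, we reduce the bias from $1/(m+1)$ to the optimal $2^{-(m+1)}$ (Theorem 4.4). We then compare with reconstruction, whose cost grows with the noise magnitude (Proposition 4.5).

As in [1], the learner can sample the corruption. We also assume that it knows $\alpha$.

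## 2 Background

**Joint-Embedding Objectives.** For an encoder $f$ with values in $\mathbb R^k$ and two identically distributed views $Y,Y'$, define the *agreement* and the second moment
$$A(f)=\mathbb E\langle f(Y),f(Y')\rangle,\qquad C(f)=\mathbb E\,f(Y)f(Y)^\top .$$
The invariance loss $\mathbb E\|f(Y)-f(Y')\|^2$ equals $2\operatorname{tr}C(f)-2A(f)$. The problem in [1] is therefore to maximize $A(f)$ subject to $C(f)=I_k$. For encoders with values in the unit ball, we consider
$$\mathcal L(f)=\mathcal R(C(f))-A(f),\tag{JE}$$
where $\mathcal R$ is $\Lambda$-Lipschitz in Frobenius norm on positive semidefinite matrices of trace at most one. This covers penalized whitening. Taking $\mathcal R(C)=\frac12\|C\|_F^2$ gives the spectral contrastive loss [9].

**Existing Finite-Sample Theory.** Generalization bounds such as [9, 10] compare an empirical problem with the population problem for the same pairs of views. On corrupted data, that population problem is itself biased, so those bounds do not reach the clean objective.

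**Borrowed Ideas.** Extrapolating from simulated noise goes back to SIMEX [11]. We extrapolate in the *shared fraction* of the noise, with the total noise held fixed. The structure that permits this comes from the Hoeffding decomposition [12], used in a similar way by Dembo, Kagan and Shepp [13].

The closest mathematical precedent is lossy population recovery [14, 15]. Polyanskiy, Suresh and Wu [15] found its optimal exponent through a complex-analytic extremal problem. We show that the same extremal problem governs joint-embedding, and Theorem 4.2 adapts their lower-bound method. Their estimator reads off a count that has no observable analogue for an encoder. Ours uses only pairs of views, through classical interpolation by Blaschke products.

## 3 A Corruption-Aware Closed-Form Objective

### 3.1 Data, Corruption and Augmentation

A *corruption* is a Markov process $(X_t)_{0\le t\le1}$ whose transitions the learner can simulate. The clean signal $X_0$ has an arbitrary unknown law $\pi$. A training sample and a view are
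$$\widetilde X=X_{t_0},\qquad Y=\tau(X_1),\qquad t_0=\frac1{1+\alpha^2},$$
where $\tau\sim\mathcal T$ is any base augmentation, drawn independently for each view. Passing from $X_{t_0}$ to $X_1$ injects $\alpha^2$ times the corruption present in the data.

For example, let $X_t=X_0+\sqrt{1+\alpha^2}\,\Gamma^{1/2}W_t$, where $W$ is Brownian motion. Then $\widetilde X=X_0+\gamma$ and $X_1=\widetilde X+\alpha\gamma'$, with independent $\gamma,\gamma'\sim\mathcal N(0,\Gamma)$. This is the model of [1], without any assumption relating $\pi$ to $\Gamma$.

To form a *$t$-pair*, follow one trajectory until time $t$ and complete it twice, independently, into two views. Write $A_t(f)$ for its agreement. Then:

- $A_0$ is the **clean** agreement, between independent corruptions of one signal;
- $A_{t_0}$ is the **standard** agreement, used by ordinary noise injection;
- the learner can sample $t$-pairs for $t\ge t_0$.

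The law of a single view does not depend on $t$, so $C(f)$ needs no correction. Our target is the loss (JE) with $A=A_0$, denoted $\mathcal L_0$.

**Definition 3.1.** A corruption is *order-free* if the following holds for every $s<1$, every state $x$, and every vector-valued $h$ with $\mathbb E[\|h(X_1)\|^2\mid X_s=x]<\infty$. There are coefficients $b_j\ge0$ such that
$$\mathbb E\Big[\big\|\mathbb E[h(X_1)\mid X_t]\big\|^2\,\Big|\,X_s=x\Big]=\sum_{j\ge0}b_j\Big(\frac{t-s}{1-s}\Big)^j,\qquad s\le t<1.\tag{1}$$

Jensen's inequality then gives $\sum_jb_j\le\mathbb E[\|h(X_1)\|^2\mid X_s=x]$. The name reflects the following examples, in which the order of arrival of the noise is immaterial. Proofs of all results are in Appendix A.

**Proposition 3.2.** *The following corruptions are order-free.*

*(a) Commuting transformations. A commutative measurable monoid acts on the inputs, and the transition from $s$ to $t$ applies an independent element of law $\mu_{t-s}$, where $(\mu_t)$ is a convolution semigroup started at the identity.*

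*(b) Independent nuisance factors. Here $X_1=\Psi(X_0,\xi_1,\dots,\xi_D)$ for any measurable $\Psi$. The factors are independent given $X_0$, and $D$ may depend on $X_0$. Each factor is drawn at an independent uniform time in $(0,1)$. The state $X_t$ is any function of $X_0$ and the factors drawn so far that determines the conditional law of the future states.*

Family (a) contains every infinitely divisible additive noise, including Gaussian, Poisson and Cauchy noise. It also contains log-normal speckle and random masking. Family (b) models an imperfect augmentation. In each sample, each nuisance factor can be resampled with probability $1-t_0$ and is otherwise frozen.

Taking $s=0$ and $h(x)=\mathbb E_\tau f(\tau(x))$ in (1) gives
$$0\le A_{t_0}(f)-A_0(f)\le\frac{\mathbb E\|f(Y)\|^2}{1+\alpha^2},$$
which is a form of the inequality of [13]. Without base augmentation, a linear function of pure Gaussian noise attains the upper bound. This bias causes the threshold in [1].

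### 3.2 The Signed Objective

Throughout, let
$$\omega=\min\{1,\alpha^2\},\qquad L=\log(1/\varepsilon).$$
Fix $\alpha>0$, $0<\varepsilon\le1/e$ and $0<\eta\le1/4$. Put $K=\lceil L/(\eta\omega)\rceil$. For $r=1,\dots,K$, define
$$v_r=\frac{rL}{K(K+1)},\qquad t_r=\frac{1-v_r}{1+v_r},\qquad c_r=(-1)^{K-r}\binom Kr\binom{K+r}r\frac{2v_r}{1-v_r^2}\prod_{s=1}^Kt_s.\tag{2}$$
Write $A_t(f\mid\widetilde X)$ for the agreement of a $t$-pair conditional on the training sample.

**Theorem 3.3.** *The times $t_1,\dots,t_K$ lie in $[t_0,1)$, and $\sum_r|c_r|\le6^K\varepsilon$. For every order-free corruption, every clean law, and every encoder with $\mathbb E\|f(Y)\|^2<\infty$,*
$$\Big|\sum_{r=1}^Kc_rA_{t_r}(f)-A_0(f)\Big|\le\varepsilon\,\mathbb E\|f(Y)\|^2.\tag{3}$$
*Moreover, almost surely,*
$$\Big|\sum_{r=1}^Kc_rA_{t_r}(f\mid\widetilde X)\Big|\le B\;\mathbb E\big[\|f(Y)\|^2\mid\widetilde X\big],\qquad B=4L\,\varepsilon^{\,1-(1+2\eta^2)/\omega}.\tag{4}$$

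The weights do not depend on the encoder, the signal or the type of corruption. They are individually large, but (4) shows that they cancel within each sample. Their absolute sum therefore governs the number of simulated views, while the much smaller $B$ governs the amount of real data.

For Gaussian noise, put $z_r=(t_r-t_0)/(1-t_0)$. Before base augmentation, a $t_r$-pair is
$$\widetilde X+\alpha\big(\sqrt{z_r}\,\gamma_0+\sqrt{1-z_r}\,\gamma_1\big),\qquad\widetilde X+\alpha\big(\sqrt{z_r}\,\gamma_0+\sqrt{1-z_r}\,\gamma_2\big),$$
with independent $\gamma_0,\gamma_1,\gamma_2\sim\mathcal N(0,\Gamma)$. The objective measures how much the encoder gains from additional shared noise, and uses this to subtract the gain from the original noise.

## 4 Alignment Requirements of Optimal Learners

### 4.1 Every Positive Alignment Suffices

Take $n$ independent corrupted samples. For each sample and each $r$, draw $36^K$ independent $t_r$-pairs. Let $\widehat A_{t_r}(f)$ be the average of their inner products. Let $\widehat C(f)$ be the empirical second moment, computed from one view per sample. Define
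$$\widehat{\mathcal L}(f)=\mathcal R\big(\widehat C(f)\big)-\sum_{r=1}^Kc_r\widehat A_{t_r}(f).\tag{Signed-JE}$$

**Theorem 4.1** [Upper bound]. *Let the corruption be order-free, and let $\mathcal F$ be a finite class of encoders with values in the unit ball. Let $\delta\in(0,1)$ and suppose that*
$$n\ge32L^2\,\varepsilon^{-(2+4\eta^2)/\omega}\log\frac{5|\mathcal F|}\delta.$$
*Then, with probability at least $1-\delta$,*
$$\max_{f\in\mathcal F}\big|\widehat{\mathcal L}(f)-\mathcal L_0(f)\big|\le(3+\Lambda)\varepsilon.$$
*On this event, every minimizer of $\widehat{\mathcal L}$ has excess clean loss at most $(6+2\Lambda)\varepsilon$.*

The class can consist of all networks of a given architecture stored in $P$ bits, for which $\log|\mathcal F|\le P$. The input dimension and the noise magnitude do not otherwise enter.

For fixed $\alpha$ and $\eta$, the number of views is polynomial in $1/\varepsilon$. Choosing $\eta=\frac14\sqrt{\omega/L}$ uses quasi-polynomially many views, and then $42L^2\varepsilon^{-2/\omega}\log(5|\mathcal F|/\delta)$ samples suffice.

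### 4.2 The Exponent Is Optimal

Two encoders already exhibit the full difficulty. Let $n^\star(\varepsilon,\alpha)$ be the smallest $n$ with the following property. For every order-free corruption, base augmentation and pair of $\{\pm1\}$-valued encoders, some learner using $n$ samples selects an encoder with excess clean loss at most $\varepsilon$, with probability at least $2/3$ under every clean law.

Such encoders satisfy the constraint $C(f)=1$ of [1] exactly. The learner has unlimited computation and unlimited views.

**Theorem 4.2** [Minimax sample size]. *There is a universal constant $C_0$ such that, for all $\alpha>0$ and $\varepsilon\le e^{-6}$,*
$$\frac1{18}\,(13\,\varepsilon L)^{-2/\omega}\;\le\;n^\star(\varepsilon,\alpha)\;\le\;C_0L^2\,(6/\varepsilon)^{2/\omega}.$$
*Hence, uniformly in $\alpha>0$ as $\varepsilon\to0$,*
$$n^\star(\varepsilon,\alpha)=\varepsilon^{-(2+o(1))/\min\{1,\alpha^2\}}.$$

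Injecting more noise than the data contain does not improve the exponent. Below that level, accuracy $\varepsilon$ from $n$ samples requires, and is achieved by,
$$\alpha^2=(2+o(1))\,\frac{\log(1/\varepsilon)}{\log n}.$$

### 4.3 Both Transitions Occur for Gaussian Noise

The hard instance in Theorem 4.2 belongs to family (b). Let $n^\star_{\mathrm G}\le n^\star$ be the same quantity restricted to additive Gaussian noise, in arbitrary finite dimension.

**Theorem 4.3** [Gaussian noise]. *There are universal constants $c,\alpha_0>0$ such that the following hold for all $\varepsilon\le1/10$.*

*(a) If $\alpha\le1$, then $n^\star_{\mathrm G}(\varepsilon,\alpha)\ge\frac1{216}\,\varepsilon^{-4/(1+\alpha^2)}$.*

*(b) If $0<\alpha\le\alpha_0$, then $n^\star_{\mathrm G}(\varepsilon,\alpha)\ge\frac1{18}\,\varepsilon^{-c/(\alpha\sqrt{\log(1/\alpha)})}$.*

*(c) $n^\star_{\mathrm G}(\varepsilon,0)=\infty$.*

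The Gaussian exponent therefore equals $2$ exactly when $\alpha\ge1$, and is finite exactly when $\alpha>0$. Part (c) gives an algorithm-independent form of the message of [1] that some alignment is necessary. It holds even though the Gaussian-corrupted law determines the clean law.

### 4.4 Corruptions That Can Only Be Repeated

Now let $g_1,g_2,\dots$ be independent draws from an *arbitrary* law on a commutative monoid, such as additive noise of any distribution. The sample is $g_1X_0$. With $m$ repetitions and $M=m+1$, a view is $\tau(g_M\cdots g_1X_0)$.

Let $A^{(j)}$ be the agreement of two views that share their first $j$ draws. The learner can sample these pairs for $j\ge1$, and the clean target is $A^{(0)}$. The standard choice $A^{(1)}$ has worst-case bias $1/M$ [13].

**Theorem 4.4** [Arbitrary noise laws]. *If $\mathbb E\|f(Y)\|^2\le1$, then*
$$\Big|\sum_{j=1}^M(-1)^{j-1}2^{-j}\binom MjA^{(j)}(f)-A^{(0)}(f)\Big|\le2^{-M}.$$
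*For every $M$, no estimator has a smaller worst-case error, even if it knows the noise law and the exact law of the corrupted data.*

For example, three repetitions give the objective $2A^{(1)}-\frac32A^{(2)}+\frac12A^{(3)}-\frac1{16}A^{(4)}$, with bias at most $1/16$. The standard loss needs fifteen repetitions for the same guarantee.

### 4.5 Comparison of Joint-Embedding and Reconstruction

For Gaussian noise, squared reconstruction loss can also be corrected at every $\alpha>0$, by the identity behind [4, 16]. We record the cost.

**Proposition 4.5** [Reconstruction]. *Suppose that the noise is Gaussian and $\|X_0\|\le1$. Let $\mathcal G$ be a finite class of encoder-decoder maps with values in the unit ball. Excess clean loss at most $\varepsilon\le1$ for $\mathbb E\|X_0-g(Y)\|^2$ is achievable with probability $1-\delta$ from*
$$O\Big(\big(1+(1+\alpha^{-2})\|\Gamma\|_{\mathrm{op}}\big)\,\varepsilon^{-2}\log(2|\mathcal G|/\delta)\Big)$$
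*samples. For every $\alpha$ and $\Gamma$, some class of two maps requires $\|\Gamma\|_{\mathrm{op}}/(9\varepsilon^2)$ samples for success probability $2/3$.*

The two methods have different targets. Joint-embedding concerns only what survives in a view, whereas reconstruction also concerns what the noise hides. Each method's cost of matching its own clean optimum follows the pattern found in [1]. Reconstruction is cheaper when both noise and alignment are weak, and joint-embedding is cheaper when the noise is strong.

> **Key takeaway.** With a corrected loss, data can compensate for weak alignment. The worst-case cost is $\varepsilon^{-(2+o(1))/\alpha^2}$ samples for $\alpha\le1$, regardless of the noise magnitude. Only zero alignment rules out a dimension-free guarantee.

## 5 Examples

### 5.1 Linear Models

For Gaussian noise, centered additive base augmentation, and $f(x)=Vx$,
$$A_t(f)=\mathbb E\|VX_0\|^2+t(1+\alpha^2)\operatorname{tr}(V\Gamma V^\top).$$
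This is affine in $t$, so any two distinct times $t,t'\ge t_0$ give the exact identity
$$A_0=\frac{t'A_t-tA_{t'}}{t'-t}.$$
Under the orthogonality assumptions of [1], maximizing $A_0$ subject to $C(f)=I_k$ returns their clean solution for every $\alpha>0$.

### 5.2 An Intertwined Signal for Which No Injection Strength Works

Let $T$ be large, $d=\lceil e^{T^2/3}\rceil$ and $\Gamma=I_{d+1}$. The clean signal is $(T\sigma_1,\dots,T\sigma_d,0)$, with independent uniform signs, and its label is $\prod_j\sigma_j$. The base augmentation adds $\mathcal N(0,a^2T^2)$ to the first coordinate, where $\Phi(1/a)=3/4$ and $\Phi$ is the standard normal distribution function. Consider
$$f_{\rm sig}(y)=\prod_{j\le d}\operatorname{sign}(y_j),\qquad f_{\rm noise}(y)=\operatorname{sign}(y_{d+1}).$$

**Proposition 5.1.** *For all sufficiently large $T$, the value $f_{\rm sig}(\widetilde X)$ equals the label with probability at least $0.99$. Nevertheless, $A_{t_0}(f_{\rm noise})>A_{t_0}(f_{\rm sig})$ for every $\alpha\ge0$. At $\alpha=1/2$, we have $A_0(f_{\rm sig})\ge1/5$ and $A_0(f_{\rm noise})=0$.*

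The standard loss thus prefers pure noise at every alignment, even with infinite data. Noise splitting erases the label from at least one view, since $d\,\Phi(-T/\sqrt2)\to\infty$. By Theorem 4.1, the signed loss at $\alpha=1/2$ selects $f_{\rm sig}$ from a number of samples independent of $d$.

## 6 Conclusion

The alignment threshold of joint-embedding can be removed by varying how much injected noise two views share and combining the resulting losses with signs. A sharp trade-off between alignment and sample size takes its place, for arbitrary encoders and signals.

The guarantees are statistical. We have not analyzed optimization or run experiments, and the number of views in Theorem 4.1 is far larger than is used in practice. The exponent is exact over order-free corruptions. For Gaussian noise alone and $0<\alpha<1$, our upper and lower exponents do not match, and closing this gap is a natural next problem.

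---

**Outline of the appendix:**

- A.1–A.3 prove the order-free property, the closed form and the upper bound.
- A.4 and A.5 prove the minimax and Gaussian lower bounds.
- A.6–A.8 treat repeated corruptions, reconstruction and the intertwined example.

## A Proofs

### A.1 Proof of Proposition 3.2

We use the Hoeffding decomposition. A square-integrable function $H$ of independent variables $\xi_1,\dots,\xi_D$ is an orthogonal sum $\sum_UH_U$, indexed by subsets, with $\mathbb E[H\mid\xi_R]=\sum_{U\subseteq R}H_U$. Consequently,
$$\mathbb E\big\|\mathbb E[H\mid\xi_R]\big\|^2=\sum_{U\subseteq R}w_U,\qquad w_U=\mathbb E\|H_U\|^2\ge0.\tag{5}$$
Let $\phi(z)$ be the left side of (1) at $t=s+z(1-s)$.

**Independent factors.** Condition on any history compatible with $X_s=x$, and apply (5) to the remaining factors. Each is drawn by time $t$ independently with probability $z$. Hence $\phi(z)=\sum_Uw_Uz^{|U|}$.

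**Commuting transformations.** Divide $[s,1]$ into $N$ equal intervals. By commutativity, $h(X_1)$ is a symmetric function of the $N$ independent, identically distributed increments. Thus $w_U=w_{N,|U|}$ depends only on $|U|$, and $\phi(i/N)=\sum_j\binom ijw_{N,j}$. The Bernstein polynomial of $\phi$ is therefore
$$\sum_{i=0}^N\binom Niz^i(1-z)^{N-i}\phi(i/N)=\sum_{j=0}^N\binom Njw_{N,j}z^j.$$
Its coefficients are nonnegative and sum to $\phi(1)$, and its constant term is $\phi(0)$.

Along a diagonal subsequence, the $j$th coefficient converges to some $b_j\ge0$ for every $j$. The polynomials then converge to $\sum_jb_jz^j$ on $[0,1)$. By the weak law of large numbers, they also converge to $\phi$ at its continuity points. Jensen's inequality shows that $\phi$ is nondecreasing, so these points are dense. A monotone function that agrees with a continuous function on a dense set agrees with it throughout $(0,1)$. At zero, $b_0=\phi(0)$. ∎

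### A.2 Proof of Theorem 3.3

We have $2\sum_rv_r=L$ and
$$0<v_r\le\eta\omega\le\frac{\alpha^2}{2+\alpha^2}=\frac{1-t_0}{1+t_0}.$$
Thus $t_r\in[t_0,1)$. Define
$$\Pi(t)=\prod_{r=1}^K\frac{t_r-t}{1-t_rt},\qquad\kappa(t)=\frac{\Pi(0)}{t\,\Pi(t)}.$$
Since $t_r\le e^{-2v_r}$, we have $0<\Pi(0)\le\varepsilon$. In the coordinate $u=(1+t)/(1-t)$, the $r$th factor of $\Pi$ is $(1-v_ru)/(1+v_ru)$.

**Residues.** The poles of $\kappa$ are $0,t_1,\dots,t_K$, all simple. The residue at $0$ is $1$. Also,
$$\Pi'(t_r)=-\frac1{1-t_r^2}\prod_{s\ne r}\frac{r-s}{r+s},\qquad\prod_{s\ne r}\frac{r+s}{r-s}=\frac{(-1)^{K-r}}2\binom Kr\binom{K+r}r.$$
Since $(1-t_r^2)/t_r=4v_r/(1-v_r^2)$, the residue at $t_r$ is $-c_r$.

**Total weight.** Using $2v_r/(1-v_r^2)\le1$ in (2) gives
$$\sum_r|c_r|\le\varepsilon\sum_r\binom Kr2^{K+r}\le6^K\varepsilon.$$

**Bias.** On the unit circle, $|\Pi|=1$ and hence $|\kappa|\le\varepsilon$. Integrating $t^j\kappa(t)$ around this circle yields
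$$\Big|\mathbf 1_{j=0}-\sum_rc_rt_r^j\Big|\le\varepsilon\qquad\text{for all }j\ge0.$$
Apply (1) with $s=0$ and $h(x)=\mathbb E_\tau f(\tau(x))$. Multiply the last inequality by $b_j$, sum over $j$, and average over $X_0$. This proves (3).

**Contribution of one sample.** Put $\rho=1/\omega+1/L$, so that $1<\rho\le2/\omega$ and $\rho\ge1/\alpha^2$. The line $\operatorname{Re}u=\rho$ corresponds to the circle $\mathcal C$ with center $\rho/(1+\rho)$ and radius $1/(1+\rho)$. This circle has three properties.

- It lies in the disk $|t-t_0|\le1-t_0$, because $\rho\ge1/\alpha^2$.
- It encloses every $t_r$, because $\rho v_r\le2\eta\le1/2$.
- It excludes $0$, at distance $(\rho-1)/(\rho+1)$. Thus $\frac1{2\pi}\oint_{\mathcal C}|dt|/|t|\le1/(\rho-1)\le L$.

For $0\le y\le1/2$ we have $\log\frac{1+y}{1-y}\le2y(1+y^2/2)$. Therefore, on $\mathcal C$,
$$\frac1{|\Pi(t)|}\le\prod_r\frac{1+\rho v_r}{1-\rho v_r}\le e^{\rho L(1+2\eta^2)}\le4\,\varepsilon^{-(1+2\eta^2)/\omega}.$$
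Integrating $\big(\frac{t-t_0}{1-t_0}\big)^j\kappa(t)$ around $\mathcal C$ gives
$$\Big|\sum_rc_r\Big(\frac{t_r-t_0}{1-t_0}\Big)^j\Big|\le B\qquad\text{for all }j\ge0.$$
Apply (1) with $s=t_0$ and $x=\widetilde X$, multiply by $b_j$, and sum. This proves (4). ∎

### A.3 Proof of Theorem 4.1

Put $\ell=\log(5|\mathcal F|/\delta)$. The hypothesis reads $n\ge2B^2\ell/\varepsilon^2$, and $B\ge4$. Fix $f\in\mathcal F$.

**Data fluctuations.** The variables $Z_i=\sum_rc_rA_{t_r}(f\mid\widetilde X_i)$ are independent. By (4), they satisfy $|Z_i|\le B$. By (3), their mean is within $\varepsilon$ of $A_0(f)$. Hoeffding's inequality shows that their average $\bar Z$ is within $2\varepsilon$ of $A_0(f)$, except with probability $2e^{-\ell}$.

**View fluctuations.** Given the data, $\sum_rc_r\widehat A_{t_r}(f)$ has mean $\bar Z$. It is an average of $36^Kn$ independent terms, each bounded in absolute value by $6^K\varepsilon$. It is therefore within $\varepsilon\sqrt{2\ell/n}\le\varepsilon$ of $\bar Z$, except with probability $2e^{-\ell}$.

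**Second moment.** We have $\mathbb E\|\widehat C-C\|_F\le n^{-1/2}$. Replacing one view changes this norm by at most $2/n$. By the bounded-differences inequality, it is at most $(1+\sqrt{2\ell})/\sqrt n\le\varepsilon$, except with probability $e^{-\ell}$.

Adding the errors and taking a union bound over $\mathcal F$ completes the proof. ∎

### A.4 Proof of Theorem 4.2

For the upper bound, apply Theorem 4.1 at accuracy $\varepsilon/6$, with $\delta=1/3$ and the choice of $\eta$ stated after it. We may take $\Lambda=0$, because $C(f)=1$ for both encoders.

For lower bounds, write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. This quantity is subadditive under products, and satisfies
$$\mathrm{TV}(p,q)\le H(p,q),\qquad H^2(p,q)\le\int\frac{(p-q)^2}{p+q}\le\|p-q\|_1.$$
All lower bounds below use the identity as base augmentation.

**Lemma A.1.** *Let $f$ be $\{\pm1\}$-valued. Suppose that two clean laws $\pi_\pm$ give values of $A_0(f)$ differing by more than $\varepsilon$, and data laws with $H^2\le h$. Run two independent copies of the corruption, and let $f_1,f_2$ apply $f$ to the respective copies. Selecting an $\varepsilon$-optimal encoder with probability $2/3$ requires $n\ge1/(18h)$.*

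*Proof.* A successful learner distinguishes $\pi_+\otimes\pi_-$ from $\pi_-\otimes\pi_+$. The laws of its $n$ samples must then be at total variation distance at least $1/3$. This distance is at most $\sqrt{2nh}$. ∎

**The corruption.** A state consists of a sign $\sigma$ and a number $N$ of pending factors. At an independent uniform time, each factor multiplies $\sigma$ by a fair sign and decreases $N$ by one. This process belongs to family (b), as does a pair of independent copies.

Let $f$ return the final sign. Take the initial sign uniform and independent of $N$, and identify a clean law with the law $\pi$ of $N$. Then $A_0(f)=\pi(0)$. The data consist of an independent uniform sign and a count $\mathrm{Bin}(N,p)$, where $p=1-t_0$. Denote the law of this count by $\tilde\pi$. Its generating function is obtained from that of $\pi$ by substituting $t_0+pz$.

**The case $\alpha\ge1$.** Take $\pi_\pm$ on $\{0,1\}$ with $\pi_\pm(0)=\frac12\pm\varepsilon$. Data processing gives $H^2\le8\varepsilon^2$. Lemma A.1 yields $n^\star\ge1/(144\varepsilon^2)$, which implies the claim.

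**The case $\alpha<1$.** For $\beta\ge1$ and $|t|<1$, define
$$E_\beta(t)=(1-t)^2\exp\Big(-\beta\frac{1+t}{1-t}\Big)=\sum_je_jt^j.$$
The exponential has modulus at most one, so $|E_\beta|\le4$ and $|E_\beta'|\le4+2\beta$. Parseval's identity applied to $(tE_\beta)'$ gives
$$\sum_j(j+1)^2e_j^2\le100\beta^2.\tag{6}$$
By Cauchy–Schwarz, $\sum_j|e_j|\le13\beta$. Letting $t\uparrow1$ gives $\sum_je_j=0$. The positive and negative parts $e^\pm$ thus have a common mass $s\le13\beta/2$. Define the probability laws
$$\pi_0(j)=\frac1{(j+1)(j+2)},\qquad\pi_\pm=\Big(1-\frac s{13\beta}\Big)\pi_0+\frac{e^\pm}{13\beta}.$$
The clean agreements under $\pi_\pm$ differ by $e^{-\beta}/(13\beta)$.

The law $\pi_0$ is a mixture of geometric laws whose mean has density $(1+x)^{-2}$ on $(0,\infty)$. Binomial thinning preserves geometric laws and multiplies their means by $p$. The mixing density becomes $p(p+x)^{-2}\ge p(1+x)^{-2}$. Hence
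$$\tilde\pi_+(j)+\tilde\pi_-(j)\ge\tilde\pi_0(j)\ge p\,\pi_0(j)\ge\frac p{2(j+1)^2}.$$

The generating function of $13\beta(\tilde\pi_+-\tilde\pi_-)$ is
$$E_\beta(t_0+pz)=p^2e^{-\beta/\alpha^2}E_{\beta/p}(z).$$
Apply (6) with $\beta/p$ in place of $\beta$. Since $p\le1/2$,
$$H^2(\tilde\pi_+,\tilde\pi_-)\le\frac2{169\beta^2p}\cdot100\,p^2\beta^2e^{-2\beta/\alpha^2}\le e^{-2\beta/\alpha^2}.$$
Choose $\beta=L-\log(13L)$, which is at least one when $L\ge6$. The agreement gap is then $\varepsilon L/\beta>\varepsilon$. Lemma A.1 gives $n^\star\ge\frac1{18}(13\varepsilon L)^{-2/\alpha^2}$. ∎

### A.5 Proof of Theorem 4.3

Take $X_t=X_0+W_t$. Throughout, $\alpha\le1$, so $t_0\ge1/2$. Let $\varphi$ be the density of $\mathcal N(0,t_0)$.

**Part (a).** Put $w=\sqrt L$, and let $P$ be the half-period of $\cos(wy)$. Consider
$$f(y)=\operatorname{sign}\cos(wy)=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}\cos\big((2j+1)wy\big).$$
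For $x\in P(\mathbb Z+\frac12)$, symmetry gives $\mathbb Ef(x+W_1)=0$. For $x\in P\mathbb Z$, the alternating series gives
$$|\mathbb Ef(x+W_1)|\ge\frac4\pi e^{-w^2/2}\Big(1-\frac13e^{-4w^2}\Big)>\sqrt\varepsilon.$$
Let $\pi_+$ be uniform on $\{P,\dots,NP\}$, and let $\pi_-$ be its translate by $-P/2$. Their clean agreements differ by more than $\varepsilon$.

By Poisson summation, as $N\to\infty$ the data densities are within $o(1)$ in $L^1$ of
$$\frac{\mathbf 1_{[0,NP]}(x)}{NP}\Big(1+2\sum_{j\ge1}(\pm1)^j\zeta^{j^2}\cos(2jwx)\Big),\qquad\zeta=\varepsilon^{2t_0}\le\frac1{10}.$$
Each bracket is within $2.01\zeta$ of one. For large $N$, the data laws therefore satisfy $H^2\le12\zeta^2$. Lemma A.1 proves (a).

For the other parts, we hide a few coordinates located on a decision boundary among many that reach it only through noise. The analysis uses moment matching, as in [17].

**Lemma A.2.** *Let $J\ge1$ be an integer, $D=20J^2$, and $d=\lfloor e^{T^2/2}/4\rfloor$ for some $T>0$. Suppose that $d\ge2D$ and $JV\le1/1000$, where*
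$$V=\frac2{\sqrt\pi\,T}\Big(\log(32D)+\frac{\alpha^2T^2}2+1\Big)+16De^{-T^2/2}.$$
*For $f(y)=\prod_{j\le d}\operatorname{sign}(y_j)$, there are two clean laws whose agreements differ by at least $1/5$ and whose data densities satisfy $\|q_+-q_-\|_1\le4^{-J}$.*

*Proof.* **Matching moments.** No polynomial $Q$ of degree at most $J$ approximates $(1-x/d)^d$ within $1/5$ on $[0,D]$. Indeed, Markov's inequality $\|Q'\|_\infty\le2J^2\|Q\|_\infty/D$ would give $\|Q'\|_\infty\le0.12$, whereas $Q(0)-Q(1)\ge1-e^{-1}-2/5>0.2$.

By Hahn–Banach duality, some signed measure of total variation norm one annihilates these polynomials and integrates $(1-x/d)^d$ to at least $1/5$. Its positive and negative parts each have mass $1/2$. Normalize them and rescale by $\theta=x/d$. We obtain probability measures $\mu_\pm$ on $[0,\theta_*]$, where $\theta_*=D/d\le1/2$, with equal moments up to order $J$ and
$$\int(1-\theta)^d\,d(\mu_+-\mu_-)\ge\frac25.$$

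**Clean laws.** Draw $\theta\sim\mu_\pm$. Given $\theta$, draw $d$ independent coordinates, each equal to $0$ with probability $\theta$ and otherwise uniform on $\{\pm T\}$. Then
$$A_0(f)=\big(1-2\Phi(-T)\big)^{2d}\int(1-\theta)^d\,d\mu_\pm.$$
The prefactor is at least $1-2de^{-T^2/2}\ge1/2$, so the gap is at least $1/5$.

**Information in one coordinate.** Given $\theta$, a data coordinate has density $p_\theta=\theta\varphi+(1-\theta)\nu$, where $\nu(x)=\frac12[\varphi(x-T)+\varphi(x+T)]$. Put $I=\int(\varphi-\nu)^2/p_{\theta_*}$. We have
$$\theta_*\le8De^{-T^2/2},\qquad\frac{\nu(x)}{\varphi(x)}\ge\frac12e^{-(1+\alpha^2)T^2/2+T|x|},\qquad\varphi\le\frac1{\sqrt\pi}.$$
Using $(\varphi-\nu)^2\le\varphi^2+\nu^2$, we obtain
$$\theta_*I\le\int\varphi(x)\min\big\{1,\;32De^{\alpha^2T^2/2-T|x|}\big\}\,dx+2\theta_*\le V.$$

**Distance between data laws.** The identity $\int p_\theta p_{\theta'}/p_{\theta_*}=1+(\theta-\theta_*)(\theta'-\theta_*)I$ and Cauchy–Schwarz give
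$$\|q_+-q_-\|_1^2\le\int\frac{(q_+-q_-)^2}{p_{\theta_*}^{\otimes d}}=\sum_{j=0}^d\binom djI^j\Big(\int(\theta-\theta_*)^j\,d(\mu_+-\mu_-)\Big)^2.$$
The terms with $j\le J$ vanish. Every other term is at most
$$\frac{4(DV)^j}{j!}\le4(20eJV)^j\le4\cdot16^{-j}.$$
Their sum is at most $16^{-J}$. ∎

**Part (c).** At $\alpha=0$, for each fixed $J$ we have $V\to0$ as $T\to\infty$. Lemmas A.1 and A.2 give $n^\star_{\mathrm G}\ge4^J/18$ for every $J$.

**Part (b).** Put
$$\ell=\log(1/\alpha),\qquad T=\frac{\sqrt\ell}\alpha,\qquad J=\Big\lfloor\frac1{3000\,\alpha\sqrt\ell}\Big\rfloor.$$
For sufficiently small $\alpha$, we have $J\ge1$, $d\ge2D$ and $32D\le\alpha^{-2}$. Moreover,
$$V\le\frac{2\alpha}{\sqrt{\pi\ell}}\Big(\frac52\ell+1\Big)+o(\alpha)\le3\alpha\sqrt\ell.$$
Thus Lemma A.2 supplies two laws $\pi_\pm$.

Let $N=\lfloor\log_{10}(1/\varepsilon)\rfloor\ge\frac12\log_{10}(1/\varepsilon)$. Define $\pi_\pm^{(N)}$ by averaging $\pi_{s_1}\otimes\dots\otimes\pi_{s_N}$ over the sign sequences with product $\pm1$. Then
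$$\pi_+^{(N)}-\pi_-^{(N)}=2\Big(\frac{\pi_+-\pi_-}2\Big)^{\otimes N}.$$
For the product of the $N$ encoders, the agreement gap is at least $2\cdot10^{-N}>\varepsilon$. The data laws are at $L^1$ distance at most $4^{-JN}$. Lemma A.1 gives $n^\star_{\mathrm G}\ge4^{JN}/18\ge\varepsilon^{-0.3J}/18$, which proves (b). ∎

### A.6 Proof of Theorem 4.4

**Upper bound.** Apply (5) given $X_0$, use symmetry in $g_1,\dots,g_M$, and average over $X_0$. This gives $w_i\ge0$ with $A^{(j)}=\sum_i\binom jiw_i$. By the binomial theorem,
$$\sum_{j=0}^M\binom Mj\Big(-\frac12\Big)^jA^{(j)}=2^{-M}\sum_{i=0}^M(-1)^i\binom Miw_i.$$
The right side has absolute value at most $2^{-M}A^{(M)}\le2^{-M}$. Isolating the term $j=0$ proves the bound.

**Lower bound.** On $\mathbb Z/4\mathbb Z$, let the noise add a fair element of $\{0,1\}$. Let $X_0$ be uniform either on $\{0,2\}$ or on $\{1,3\}$. In both cases, the data and the views are uniform on the whole group.

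The encoder $f(y)=\sqrt2\cos(\pi y/2-M\pi/4)$ satisfies $\mathbb Ef(Y)^2=1$. Since $\mathbb Ee^{i\pi g_1/2}=2^{-1/2}e^{i\pi/4}$,
$$\mathbb E[f(Y)\mid X_0=x]=2^{(1-M)/2}\cos(\pi x/2).$$
The clean agreements are therefore $2^{1-M}$ and $0$, although the data laws coincide. Any estimate errs by at least $2^{-M}$ in one of the two cases. ∎

### A.7 Proof of Proposition 4.5

Write $\widetilde X=X_0+\gamma$ and $Y=\tau(\widetilde X+\alpha\gamma')$. The Gaussian vector $Z=\gamma-\gamma'/\alpha$ has covariance $(1+\alpha^{-2})\Gamma$ and is independent of $(X_0,Y)$. Since $\widetilde X-\gamma'/\alpha=X_0+Z$, the observable
$$\|g(Y)\|^2-2\big\langle\widetilde X-\gamma'/\alpha,\;g(Y)\big\rangle$$
is unbiased for the clean loss, up to a constant independent of $g$. It is sub-Gaussian with variance proxy $O(1+(1+\alpha^{-2})\|\Gamma\|_{\rm op})$. A union bound over $\mathcal G$ proves the upper bound.

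For the lower bound, let $e$ be a leading unit eigenvector of $\Gamma\ne0$. Take the two deterministic signals $X_0=\pm\varepsilon e$ and the two constant maps $g=\pm e$. The wrong choice has excess loss $4\varepsilon$. The laws of $n$ samples have Kullback–Leibler divergence $2n\varepsilon^2/\|\Gamma\|_{\rm op}$. Success requires total variation distance at least $1/3$, so Pinsker's inequality gives the claim. ∎

### A.8 Proof of Proposition 5.1

**Clean agreement.** At $\alpha=1/2$, the corruption in a view has variance $5/4$, and
$$d\,\Phi\big(-T/\sqrt{5/4}\big)\le de^{-2T^2/5}\to0.$$
With probability tending to one, the corruption therefore flips none of the first $d$ signs, either in the data or in a view. The base augmentation flips the first sign with probability tending to $1/4$. Hence $f_{\rm sig}(\widetilde X)$ recovers the label with probability tending to one, and $A_0(f_{\rm sig})\to1/4$. By symmetry, $A_0(f_{\rm noise})=0$.

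**Standard agreement.** The signs of two standard Gaussians with correlation $t_0$ have correlation $\frac2\pi\arcsin t_0$. This is $A_{t_0}(f_{\rm noise})$. It is at least $1/3$ for $\alpha\le1$, and at least $1/(\pi\alpha^2)$ for $\alpha\ge1$.

The agreement $A_{t_0}(f_{\rm sig})$ is a product of $d$ factors in $[0,1]$. With $G\sim\mathcal N(0,1)$, the first factor is at most
$$\mathbb E\Big(2\Phi\Big(\frac{T+G}{aT}\Big)-1\Big)^2\longrightarrow\frac14.$$
This bound does not depend on $\alpha$, and it settles the case $\alpha\le1$.

For $\alpha\ge1$, each remaining factor equals
$$r(\alpha)=\mathbb E\Big(2\Phi\Big(\frac{T+G}\alpha\Big)-1\Big)^2\le\min\Big\{r(1),\frac{T^2+1}{\alpha^2}\Big\}.$$
Furthermore,
$$1-r(1)=4\,\mathbb E\big[\Phi(T+G)\Phi(-T-G)\big]\ge2\,\mathbb P(-T\le G\le-T/2)\,\Phi(-T/2)=e^{-(1/4+o(1))T^2}.$$
Since $d\ge e^{T^2/3}$, we have $(T^2+1)\,r(1)^{d-2}\to0$. Thus $\alpha^2A_{t_0}(f_{\rm sig})\to0$ uniformly over $\alpha\ge1$, which completes the proof. ∎
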